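# Sharp Time–Sample Tradeoffs for List-Decodable Sparse Mean Estimation via Tail Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the running time of list-decodable sparse mean estimation depends on the ambient dimension. The input consists of $m$ points in $\mathbb R^n$, an $\alpha$-fraction of which are drawn from $\mathcal N(\mu,I)$ for a $k$-sparse vector $\mu$. The task is to output $O(1/\alpha)$ vectors, one of them within distance $\rho$ of $\mu$. Known algorithms based on $t$-th moments use about $k^{O(t)}$ samples and $n^{O(t)}$ time. Known lower bounds explain the first quantity, but leave open whether the exponent of $n$ has to grow at all.

We show that this exponent can be traded against the sample size, and we find the rate of exchange, including its leading constant. For $1\ll s\ll t$, time $n^s\,\mathrm{poly}(m)$ becomes achievable at
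$$\log m\approx \frac{k\log^2(1/\alpha)}{2s\rho^2},$$
up to the sample size already used by earlier algorithms. We prove a matching statistical query lower bound. As a consequence, for $\alpha\ge 1/n$ and $k\le n^{1/3}$, the optimal error $O(\sqrt{\log(1/\alpha)})$ can be attained in time $n^{O(1+s_*)}$, where $s_*=\min\{\log(1/\alpha),\sqrt{k\log(1/\alpha)/\log n}\}$, and no statistical query algorithm improves this exponent by more than a constant factor.

## 1 Introduction

Algorithmic robust statistics seeks efficient estimators that tolerate adversarial outliers in high dimensions. When the outliers form a majority, they can imitate several plausible populations at once, and no single estimate is reliable. The list-decodable model of [BBV08, CSV17] therefore asks for a short list of estimates. We consider its Gaussian, sparse version.

**Definition 1.1** (List-Decodable Sparse Mean Estimation). Let $\alpha\in(0,1/2)$, and let $\mu\in\mathbb R^n$ have at most $k$ nonzero coordinates. A set $G$ of $\lfloor\alpha m\rfloor$ *inliers* is drawn i.i.d. from $\mathcal N(\mu,I)$. After seeing $G$, an adversary adds arbitrary points to form a multiset $T$ of size $m$, called a *$(1-\alpha)$-corrupted set*. An algorithm achieves *error* $\rho$ if, with probability at least $2/3$, its output list contains a vector within Euclidean distance $\rho$ of $\mu$.

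Diakonikolas, Kane, Karmalkar, Pensia and Pittas [DKK+22a] solved this problem with their difference-of-pairs filter. Using moments of order $t$, they achieve error $O(\sqrt t\,\alpha^{-O(1/t)})$ with $m=(tk\log n)^{O(t)}/\alpha$ samples in time $\mathrm{poly}(mn^t)$. They also prove a Statistical Query (SQ) lower bound, which indicates that efficient algorithms need $k^{\Omega(t)}$ samples.

In this result, sparsity replaces $n^t$ by $k^t$ in the sample size but not in the running time. The lower bound does not account for the difference, because it ceases to apply once $k^{O(t)}$ samples are available. For example, it is consistent with an algorithm that runs in time $n\cdot k^{O(t)}$. This leads to the question we answer here:

> *Must the exponent of $n$ grow as the error decreases? If so, how many samples does it take to lower it?*

### 1.1 Related Work

List-decodable mean estimation was introduced in [CSV17]. For Gaussian inliers and lists of size $\mathrm{poly}(1/\alpha)$, the optimal error is $\Theta(\sqrt{\log(1/\alpha)})$ [DKS18]. The first efficient sparse algorithms are due to [DKK+22a] and, independently, Zeng and Shen [ZS22]. The guarantee of [DKK+22a] was extended to all subgaussian distributions in [DHPT24]. In the dense setting, [CSS26, Section 11.4] obtains the optimal error under certifiably bounded $t$-th moments. All of these algorithms spend $n^{\Omega(t)}$ time in order to use moments of order $t$.

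The exponent of $n$ has been studied when the outliers are a small minority. There it is already a constant, and the aim is to bring it to $2$ or below [Pen24, IP26]. Like our algorithm, that of [IP26] enumerates small candidate supports. It finds them from pairwise correlations, which are negligible on our hard instances.

Chen, Compton, Kane and Li [CCKL25] showed that accuracy $\epsilon$ below the usual threshold requires lists of size $\exp(\Theta(\log^2(1/\alpha)/\epsilon^2))$. The same scale, which comes from Gaussian tails, appears in our sample bounds with $\epsilon=\rho/\sqrt k$.

Earlier SQ lower bounds for robust sparse mean estimation [DKS17, DKK+22a, DKK+22b] match moments along a hidden sparse direction. Ours instead makes every small set of coordinates look Gaussian. Its last step is the standard correlation argument for sparse parities [BFJ+94, FGR+13]; see [JMS24] for juntas over general product measures. A related Boolean problem, bounding the largest atom of an $s$-wise independent distribution, is studied in [PYY11].

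### 1.2 Our Results

Logarithms are natural. For a target error $\rho$, we write
$$\lambda:=\log\frac1\alpha,\qquad R:=\frac{\rho^2}{\lambda},\qquad t:=\left\lceil\min\left\{\frac{\lambda}{\log R},\frac kR\right\}\right\rceil,\qquad W:=\frac{k\lambda^2}{\rho^2}.$$
The optimal error corresponds to constant $R$.

Existing methods achieve error $\rho$ in time $(n^t/\alpha)^{O(1)}$. The first term in $t$ is the moment order needed by [DKK+22a], and the second comes from simply guessing a few inliers (see Lemma 3.5). We assume $R\le k$, since otherwise $t=1$.

Our first result lowers the exponent of $n$ to any desired $s\le t$.

**Theorem 1.2** (Trading Samples for Time). *For every $\zeta\in(0,1/2)$ there is a constant $C$ such that the following holds. Let $C\le R\le k\le n$, and let $1\le s\le t$ be an integer. There is an algorithm which, given $\alpha,k,\rho,s$ and a $(1-\alpha)$-corrupted set of size*
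$$m\ \ge\ (k\log n)^{Ct}\exp\left((1+\zeta)\frac{W}{2s}+\frac{CW}{s^2}+\frac{CW}{t}\right),$$
*runs in time $n^s m^C$ and achieves error $\rho$ with a list of size at most $C/\alpha$.*

In particular, $(k\log n)^{O(t)}e^{O(W/s)}$ samples always suffice.

The exponential factor is necessary in the SQ model (Definition 4.1), down to the constant in its exponent. We allow queries of tolerance $1/m$. These are at least as accurate as the $\mathrm{VSTAT}(m)$ oracle of [FGR+13], the usual proxy for $m$ samples.

**Theorem 1.3** (SQ Lower Bound). *For every $\zeta\in(0,1/2)$ there is a constant $C$ such that the following holds. Let $C\le R\le k\le n^{1/3}$ and $\alpha\ge1/n$. Let $1\le s\le t/C$ be an integer, and let*
$$1\le m\le\exp\left((1-\zeta)\frac W{2s}\right).$$
*Any SQ algorithm with tolerance $1/m$ that achieves error $\rho$ with a list of size at most $n^{k/C}$ makes at least $(n/k^2)^{s+1}/(100m^2)$ queries.*

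Suppose that $t\log(k\log n)\ll\log m\ll\log n$. The two theorems then identify the best exponent of $n$, up to a factor $1+O(\zeta)$, as
$$\frac{k\log^2(1/\alpha)}{2\rho^2\log m},$$
whenever this quantity is large compared with $1$ and small compared with $t$. Optimizing over the sample size gives the overall complexity.

**Corollary 1.4** (The Exponent of the Dimension). *There is a universal constant $C$ such that the following holds. Let $C\le R\le k\le n^{1/3}$ and $\alpha\ge1/n$, and define*
$$s_*:=\min\left\{\frac{\lambda}{\log R},\ \frac{\lambda}{\rho}\sqrt{\frac{k}{\log n}}\right\}.$$
*Error $\rho$ is achievable with a list of size $O(1/\alpha)$ using $n^{O(1+s_*)}$ samples and time. If $s_*\ge C$, every SQ algorithm that achieves error $\rho$ with a list of size at most $n^2$ needs $n^{\Omega(s_*)}$ queries or tolerance $n^{-\Omega(s_*)}$.*

Thus, for $k\ge\rho^2\log n$, the running time $n^{O(t)}$ of [DKK+22a] is optimal in the SQ sense. For sparser means, it can be improved by more than any polynomial.

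At the optimal error, the previous exponent $O(\min\{\lambda,k\})$ becomes $\Theta(1+\min\{\lambda,\sqrt{k\lambda/\log n}\})$. Polynomial time therefore suffices whenever $k\log(1/\alpha)=O(\log n)$. For $\alpha=1/n$ and $k\le\log^2n$, the complexity is $n^{\Theta(\sqrt k)}$.

The speedup depends on Gaussian tails. Remark 4.3 shows that it does not extend to the whole class of distributions treated in [DKK+22a].

### 1.3 Overview of Techniques

**Prior Work.** The algorithm of [DKK+22a] certifies moment bounds in all sparse directions at once, and this is the source of the factor $n^{O(t)}$. On a small set of coordinates known to carry most of $\mu$, it would be fast. Our main task is to find such a set. A union of $s$ coordinates at a time is all that we can afford to examine jointly.

**Tail Conditioning.** The coordinates that matter have $|\mu_i|\ge\epsilon$, where $\epsilon\approx\rho/\sqrt k$. For an inlier, such a coordinate exceeds a threshold $L$ about $e^{\epsilon L}$ times more often than a standard Gaussian does. We first filter the data until only a few coordinates have unusually populated tails.

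If those few coordinates include all the ones that matter, we are done. Otherwise, some coordinate that matters has an ordinary tail in the data. We guess it and keep only the points in that tail. This multiplies the fraction of inliers by about $e^{\epsilon L}$. With $L\approx\lambda/(s\epsilon)$, it cannot happen $s$ times. The search takes $n^s\,\mathrm{poly}(m)$ time and looks at events of probability about $e^{-sL^2/2}\approx e^{-W/(2s)}$.

The sets found in this way are still too large. We therefore repeat the search inside them with depths $2s,4s,\dots,t$, at costs whose logarithms form geometric series. We then estimate the mean on each remaining set. Finally, we prune the resulting long list with a version of the difference-of-pairs filter for finitely many directions. Pruning loses only an additive $O(\sqrt\lambda)$, which preserves the leading constant.

**Hiding a Gaussian from All Small Marginals.** Write the density of $\mathcal N(\epsilon\mathbf 1,I_k)$ relative to $\mathcal N(0,I_k)$ as $\prod_i(1+u_i)$. The outliers must cancel all terms of degree $1$ to $s$ in the $u_i$, while keeping a nonnegative density.

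For imaginary $z$, the product $\prod_i(1+zu_i)$ has modulus $\prod_i(1+|z|^2u_i^2)^{1/2}$, in which the first-order fluctuations have disappeared. This device goes back to Salem and Zygmund [SZ47]. Extrapolating from $s+1$ imaginary points to $z=1$ cancels the required terms exactly. We show that the negative mass it creates is only about $e^{-W/(2s)}$.

## 2 Preliminaries

**Basic Notation.** We write $[n]=\{1,\dots,n\}$. For $J\subseteq[n]$, the vector $x_J$ is the restriction of $x$ to $J$, padded with zeros when convenient. The inliers have empirical mean $\mu_G$ and make up a fraction $\beta:=|G|/m\in[\alpha/2,\alpha]$ of the input. Running times count arithmetic operations, and sparse vectors are stored by their nonzero entries. For $e\le R\le k$, the definitions in Section 1.2 give
$$t\le3\lambda,\qquad t\le 2k/R\le k,\qquad \lambda\le 2W/t.\tag{1}$$

**Probability Notation.** The standard Gaussian density is $\phi$, and $\bar\Phi(L):=\int_L^\infty\phi$. The standard inequalities that we use are collected in Appendix A.

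Let $\|x\|_{2,k}$ be the largest value of $\langle v,x\rangle$ over $k$-sparse unit vectors $v$. Let $\mathrm{top}_k(x)$ retain the $k$ entries of $x$ of largest magnitude.

**Fact 2.1** ([DKK+22a, Fact 2.2]). *If $\nu$ is $k$-sparse, then $\|\mathrm{top}_k(x)-\nu\|_2\le3\|x-\nu\|_{2,k}$.*

### 2.1 Certifiably Bounded Moments in $k$-Sparse Directions

Following [DKK+22a, Definition 2.10], call a finite set $G\subset\mathbb R^d$ *$(M,\ell)$-certified* if the inequality $\mathbf E_{X\sim G}\langle v,X-\mu_G\rangle^\ell\le M$ has a sum-of-squares proof of degree $O(\ell)$ from the axioms
$$z_i^2=z_i,\qquad v_iz_i=v_i,\qquad \sum_i z_i=k,\qquad \sum_i v_i^2=1.$$

**Fact 2.2** ([DKK+22a]). *Let $\ell\ge2$ be a power of two.*

1. *(Lemma 2.11.) With probability at least $0.9$, a set of at least $(\ell k\log n)^{O(\ell)}$ i.i.d. samples from $\mathcal N(\mu,I_n)$ is $(8\ell^{\ell/2},\ell)$-certified.*
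2. *(Theorems 3.1 and 3.8, combined as in Section 3.3 there.) Suppose that $T\subset\mathbb R^d$ contains an $(M,\ell)$-certified set $G$ of size $\beta|T|$. There is a $\mathrm{poly}(|T|d^\ell)$-time algorithm which, with probability $\Omega(\beta)$ over its own coins, returns $\hat\mu$ with $\|\hat\mu-\mu_G\|_{2,k}=O(M^{1/\ell}\beta^{-6/\ell})$.*

If $G$ is $(M,\ell)$-certified, then so is its restriction to every set $J$ of at least $k$ coordinates: substitute $v_i=z_i=0$ for $i\notin J$ in the proof. We may therefore apply the second part to sets $J$ chosen after looking at the data.

## 3 Main Result: Proof of Theorem 1.2

Throughout this section we assume the hypotheses of Theorem 1.2. Implicit constants may depend on $\zeta$, and $C$ is chosen large compared with all of them. Set
$$\delta:=\frac{\zeta}{20},\qquad \epsilon:=\frac{(1-4\delta)\rho}{\sqrt k},\qquad B:=\{i:|\mu_i|\ge\epsilon\}.$$
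Every set $J\supseteq B$ satisfies
$$\|\mu-\mu_J\|_2\le(1-4\delta)\rho.\tag{2}$$

By (1), we have $m\ge(k\log n)^{Ct}\alpha^{-C/2}$. Hence the following three conditions hold together with probability at least $0.88$, and we assume them from now on.

* **(G1)** Every halfspace with a $2k$-sparse normal has the same measure under $G$ and under $\mathcal N(\mu,I)$, up to an additive $\beta^5/(10^6k)$. This follows from Fact A.4.
* **(G2)** $\|\mu_G-\mu\|_{2,k}\le1$. This follows from a union bound over the coordinates.
* **(G3)** If $\lambda/\log R\le k/R$, then $G$ is $(8\ell^{\ell/2},\ell)$-certified, where $\ell$ is the least power of two that is at least $\max\{2,24\lambda/\log R\}$. This follows from Fact 2.2, since in this case $\ell\le48t\le48k$.

### 3.1 The Tail-Conditioning Filter

For an integer *depth* $1\le h\le t$, define
$$L_h:=\frac\epsilon2+\frac{\lambda/h+6}{\epsilon},\qquad q_h:=2\bar\Phi(L_h),\qquad p_h:=200e^{\lambda/h}q_h,\qquad K_h:=\left\lceil\frac{k}{q_h^2}\right\rceil.$$
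We omit the subscript when $h$ is fixed. A point $x$ is *large at $i$* if $|x_i|>L$. For a multiset $A$, let $A[i]$ consist of its points that are large at $i$. If $\mu_i=0$, an inlier is large at $i$ with probability exactly $q$.

**Lemma 3.1.** *We have $q\le1/100$ and $p\le1$. For $i\in B$, an inlier is large at $i$ with probability at least $p$. Moreover,*
$$\log\frac1q\le\left(1+O\left(\frac ht\right)\right)\frac{W}{2(1-4\delta)^2h^2}.\tag{3}$$

*Proof.* The AM–GM inequality gives $L\ge\sqrt{12}$, so $q\le1/100$. By Fact A.2(i),
$$\bar\Phi(L-\epsilon)\ge e^{\lambda/h+6}\,q/2\ge p,$$
which proves both claims about $p$. Next,
$$L+2=\frac{\lambda}{h\epsilon}\left(1+\frac{6h}\lambda+\frac{h\epsilon^2}{2\lambda}+\frac{2h\epsilon}{\lambda}\right).$$
By (1), we have $t\le3\lambda$ and $t\epsilon^2\le2\lambda$, and hence $t\epsilon\le\sqrt6\,\lambda$. The expression in parentheses is therefore $1+O(h/t)$. Now (3) follows from Fact A.2(ii) and the identity $\lambda^2/\epsilon^2=W/(1-4\delta)^2$. ∎

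For a set $H$ of $K$ coordinates, call a point *$H$-dense* if it is large at $8qK$ or more coordinates of $H$. The next condition is uniform over $H$, which is what allows us to handle an adaptive adversary.

**Definition 3.2** (Regular Inliers). The set $G$ is *$h$-regular* if:

1. For every $I\subseteq B$ with $|I|\le h$, at least $p^h|G|/2$ inliers are large at all coordinates of $I$.
2. For every $H\subseteq[n]$ with $|H|=K$, at most $q^{h+1}|G|/h$ inliers are $H$-dense.

**Lemma 3.3.** *If $|G|\ge C_0k^2q^{-(h+3)}\log n$ for a sufficiently large universal constant $C_0$, then $G$ is $h$-regular with probability at least $1-2n^{-k}$.*

*Proof.* The coordinates of an inlier are independent. By Fact A.1, the first condition fails for a fixed $I$ with probability at most $e^{-p^h|G|/8}\le e^{-q^h|G|/8}$. There are at most $2^k$ sets $I$, so the total is at most $n^{-k}$.

Now fix $H$. Since $qK\ge k$, an $H$-dense inlier is large at $6qK$ or more coordinates of $H$ outside the support of $\mu$. The expected number of such coordinates is at most $qK$. By Fact A.1 and $h\le k$, an inlier is $H$-dense with probability at most
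$$2^{-6qK}\le2^{-6k/q}\le q^{6k}\le\frac{q^{h+1}}{6h}.$$
Put $b:=q^{h+1}|G|/h$, so that $b\ge(C_0/2)K\log n$. By Fact A.1 again, more than $b$ inliers are $H$-dense with probability at most $2^{-b}$. A union bound over $H$ gives $n^K2^{-b}\le n^{-k}$. ∎

The following procedure takes a set $V$ of coordinates and outputs a family of small subsets of $V$.

> **Algorithm 1:** $\mathrm{Shrink}(T,V,h)$ calls $\mathrm{Explore}(T,0)$, where $\mathrm{Explore}(A,j)$ does the following.
>
> 1. Call $i\in V$ *heavy* if $|A[i]|>(16q)^{j+1}m$ for the current $A$.
> 2. While there are at least $K$ heavy coordinates, choose a set $H$ of $K$ of them and delete all $H$-dense points from $A$.
> 3. Output the set $J$ of heavy coordinates.
> 4. If $j<h-1$, call $\mathrm{Explore}(A[i],j+1)$ for every $i\in V\setminus J$.

**Theorem 3.4** (Filter Identifies a Small Superset of $B$). *Let $|V|\le d$, where $d\ge1$. Algorithm 1 runs in time $d^h\,\mathrm{poly}(m)$ and outputs at most $hd^{h-1}$ sets, each of size less than $K$. If $G$ is $h$-regular and $B\subseteq V$, then one of these sets contains $B$.*

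*Proof.* Put $m_j:=(16q)^jm$. Every call at level $j$ has $|A|\le m_j$.

Consider an iteration of Step 2. There are more than $16qKm_j$ pairs $(x,i)\in A\times H$ with $x$ large at $i$. The points that are not $H$-dense account for at most $8qKm_j$ of them, and each other point accounts for at most $K$. Hence more than $8qm_j$ points are deleted, and each call performs at most $1/(8q)$ iterations. There are at most $hd^{h-1}$ calls, which gives the bounds on the running time and the output.

Suppose that no output set contains $B$. Starting from the root, at each level choose a coordinate in $B\setminus J$ and pass to the points of $A$ that are large at it. Do this also at level $h-1$, where the algorithm makes no further call. We obtain coordinates $i_1,\dots,i_h\in B$, not necessarily distinct, and a multiset $A_h$ with $|A_h|\le(16q)^hm$.

The multiset $A_h$ contains every inlier that is large at $i_1,\dots,i_h$ and was not deleted along this path. By regularity, the number of deleted inliers is at most
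$$h\cdot\frac1{8q}\cdot\frac{q^{h+1}|G|}{h}\le\frac{p^h|G|}8.$$
Since $p^h=(200q)^h/\alpha$ and $|G|\ge\alpha m/2$, it follows that
$$|A_h|\ge\frac38p^h|G|\ge\frac3{16}(200q)^hm>(16q)^hm.$$
This is a contradiction. ∎

### 3.2 Estimating the Mean on a Small Set of Coordinates

Once the dimension is small, we can afford the exponent $t$.

**Lemma 3.5.** *Given any $J\subseteq[n]$ with $k\le|J|\le d$, one can compute in time $\mathrm{poly}(md^t)$ a list of $k$-sparse vectors which, with probability at least $0.99$, contains a vector within distance $3\delta\rho$ of $\mu_J$.*

*Proof.* By Fact 2.1, it suffices to list a vector $\hat\mu\in\mathbb R^J$ with $\|\hat\mu-\mu_J\|_{2,k}\le\delta\rho$, and then apply $\mathrm{top}_k$ to the whole list.

Suppose first that $\lambda/\log R\le k/R$. Run the algorithm of Fact 2.2 on the restriction of $T$ to $J$, repeating it $O(1/\beta)$ times. The order $\ell$ in (G3) satisfies $\ell\le48t=O(\lambda)$ and $\beta^{-6/\ell}\le8R^{1/4}$. By (G2), a successful run has error $O(\sqrt\lambda\,R^{1/4})=O(\rho R^{-1/4})$, which is at most $\delta\rho$.

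Suppose instead that $k/R<\lambda/\log R$, so that $k/R\le t$. Put $\xi:=\delta\rho/\sqrt k$ and $\pi:=\bar\Phi(\xi/2)$. Since $1/k\le\xi^2\le\lambda$,
$$\pi-\bar\Phi(\xi)\ge(\xi/2)\phi(\xi)\ge\tfrac16\sqrt{\alpha/k}.$$
By (G1), for each $i$, at most a $\pi$-fraction of the inliers have $x_i>\mu_i+\xi$. The same holds for $x_i<\mu_i-\xi$.

Let $r$ be the least odd integer that is at least $16\log(4d)/\xi^2$. Draw $r$ points of $T$ with replacement, and let $\hat\mu$ be their coordinatewise median on $J$. With probability $\beta^r$, all of them are inliers. Conditioned on this, Facts A.1 and A.2(iii) give
$$\Pr\big[\|\hat\mu-\mu_J\|_\infty>\xi\big]\le2d\,(4\pi(1-\pi))^{r/2}\le2d\,e^{-r\xi^2/16}\le\tfrac12.$$
Thus $O(\beta^{-r})$ repetitions suffice. Since $\beta\ge\alpha^2$,
$$\beta^{-r}\le\alpha^{-4}(4d)^{32k/(\delta^2R)}=\mathrm{poly}(md^t).\qquad∎$$

### 3.3 Pruning a Long List of Candidates

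We now reduce the list size with a loss that does not depend on the number of candidates. The proof adapts the pair filter and the common-neighbor count of [DKK+22a, Section 3] to a finite set of directions.

**Lemma 3.6** (Selection). *Given $T$ and any nonempty set $U$ of $k$-sparse vectors, one can select in time $|U|^2\,\mathrm{poly}(m)$ a vector $\hat u\in U$ such that, with probability at least $\beta/4$,*
$$\|\hat u-\mu\|_2\le\min_{u\in U}\|u-\mu\|_2+O(\sqrt\lambda).$$

*Proof.* Assume $|U|\ge2$. Let $\mathcal V$ be the set of unit vectors $v_{uw}:=(w-u)/\|w-u\|_2$ for distinct $u,w\in U$. Put $r:=\sqrt{2\log(10^6/\beta^5)}=O(\sqrt\lambda)$ and $\kappa:=\beta^5/10^4$. By (G1), for each $v\in\mathcal V$,
$$\big|\{x\in G:|\langle v,x-\mu\rangle|>r\}\big|\le\kappa|G|/10.\tag{4}$$

*Filtering pairs.* Start with all ordered pairs in $T\times T$. Call $(x,y)$ *$v$-long* if $|\langle v,x-y\rangle|>2r$. While some $v\in\mathcal V$ has more than $\kappa m^2$ surviving $v$-long pairs, delete all of them. Let $N(x)$ be the set of $y$ such that $(x,y)$ survives. This relation is symmetric.

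There are at most $1/\kappa$ rounds. By (4), each deletes at most $\kappa|G|^2/5$ pairs of inliers. Therefore at least half of the inliers $x$ satisfy $|N(x)\cap G|\ge\beta m/2$.

Call a pair $(y,z)$ *weak* if $|N(y)\cap N(z)|<\beta^3m/128$. There are at most $\beta^3m^3/128$ triples $(x,y,z)$ in which $(y,z)$ is weak and $y,z\in N(x)$. So at most $\beta m/4$ points $x$ have more than $\beta^2m^2/32$ weak pairs in $N(x)\times N(x)$.

Choose $x\in T$ uniformly. With probability at least $\beta/4$, we have $|N(x)\cap G|\ge\beta m/2$, and $N(x)\times N(x)$ contains at most $\beta^2m^2/32$ weak pairs. Assume that this happens.

*Estimating projections.* For $v\in\mathcal V$, let $M_v$ be a median of $\langle v,y\rangle$ over $y\in N(x)$. We claim that
$$|M_v-\langle v,\mu\rangle|\le5r\quad\text{for all }v\in\mathcal V.\tag{5}$$
If this fails for $v$, then at least $\beta m/4$ points $y\in N(x)$ have $|\langle v,y-\mu\rangle|>5r$. By (4), at least $\beta m/4$ points $z\in N(x)$ have $|\langle v,z-\mu\rangle|\le r$. At least $\beta^2m^2/32$ of the resulting pairs $(y,z)$ are not weak.

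For each such pair and each common neighbor $w$, one of $(y,w)$ and $(w,z)$ is $v$-long. This gives at least $\beta^5m^3/4096$ triples $(y,w,z)$ containing a surviving $v$-long pair. The stopping rule allows at most $2\kappa m^3=\beta^5m^3/5000$ such triples, so (5) holds.

*Selecting a candidate.* For distinct $u,w\in U$, define
$$D(u,w):=\Big\langle v_{uw},\,\mu-\frac{u+w}2\Big\rangle=\frac{\|u-\mu\|_2^2-\|w-\mu\|_2^2}{2\|w-u\|_2}.$$
By (5), we can compute estimates $\hat D(u,w)$ with error at most $5r$. Let $\hat u$ minimize $\max_{w\ne u}\hat D(u,w)$ over $u\in U$.

Let $u^*$ be a candidate closest to $\mu$, so that $D(u^*,w)\le0$ for all $w\neq u^*$. If $\hat u\ne u^*$, then $D(\hat u,u^*)\le10r$. The triangle inequality gives
$$D(\hat u,u^*)\ge\tfrac12\big(\|\hat u-\mu\|_2-\|u^*-\mu\|_2\big).$$
Hence $\|\hat u-\mu\|_2\le\|u^*-\mu\|_2+20r$. ∎

### 3.4 Proof of Theorem 1.2

The algorithm applies the filter with doubling depths, solves the resulting small problems, and prunes the candidates in a tournament with a constant number of phases. Set
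$$h_1:=\left\lceil\frac s{1+\delta}\right\rceil,\qquad P:=\left\lceil\frac1\delta\right\rceil,\qquad \ell_0:=\left\lceil\frac4\beta\log(100P)\right\rceil.$$
Define $h_{j+1}:=\min\{2h_j,t\}$, ending the sequence at the first term equal to $t$.

> **Algorithm 2:** List-decodable sparse mean estimation.
>
> 1. Set $\mathcal F\leftarrow\{[n]\}$.
> 2. For $h=h_1,h_2,\dots,t$, replace $\mathcal F$ by the family of all outputs of $\mathrm{Shrink}(T,V,h)$ over $V\in\mathcal F$.
> 3. Enlarge each $J\in\mathcal F$ to size $k$ if it is smaller, and apply Lemma 3.5 to it. Let $U$ be the union of the resulting lists, and set $g\leftarrow\lceil|U|^{1/P}\rceil$.
> 4. Repeat $P$ times: split $U$ into as few groups of size at most $g\ell_0$ as possible, and replace each group by the outputs of $\ell_0$ independent runs of Lemma 3.6 on it.
> 5. Return $U$.

*Proof of Theorem 1.2.* We verify the sample size, the running time and the error in turn.

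*Sample size.* For $h_1\le h\le t$, inequality (3) gives
$$(h+3)\log\frac1{q_h}\le\frac{W}{2(1-4\delta)^2h}+O\left(\frac W{h^2}+\frac Wt\right)\le(1+\zeta)\frac W{2s}+O\left(\frac W{s^2}+\frac Wt\right).$$
Here we used $(1+\delta)/(1-4\delta)^2\le1+20\delta$. By (1), we also have $1/\alpha\le e^{2W/t}$. So Lemma 3.3 applies at every depth used. With probability at least $1-2tn^{-k}\ge0.99$, the inliers are regular at all of these depths.

*Running time.* Since $m\ge k^te^{W/(2s)}$, any quantity of the form $\exp(O(t\log k+W/s))$ is $\mathrm{poly}(m)$.

The first round of Step 2 takes time $n^{h_1}\mathrm{poly}(m)\le n^s\,\mathrm{poly}(m)$ and outputs at most $h_1n^{h_1-1}$ sets. Round $j+1$ multiplies the number of sets by at most $K_{h_j}^{2h_j}$, and takes time $K_{h_j}^{2h_j}\mathrm{poly}(m)$ per input set. By (3), $\log K_h=O(\log k+W/h^2)$. Summing geometric series gives
$$\sum_jh_j\log K_{h_j}=O\left(t\log k+\frac Ws\right).$$
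Thus $\prod_jK_{h_j}^{2h_j}=\mathrm{poly}(m)$, and in particular $K_t^{\,t}=\mathrm{poly}(m)$. The later rounds and Step 3 therefore take time $n^{h_1-1}\mathrm{poly}(m)$. They produce $N\le n^{h_1-1}\mathrm{poly}(m)$ candidates.

Phase $j$ of Step 4 has at most $g^{P-j}$ groups and leaves at most $g^{P-j}\ell_0$ candidates. The final list thus has size at most $\ell_0=O(1/\alpha)$. The time spent in Step 4 is
$$g^{P+1}\mathrm{poly}(m)\le N^{1+\delta}\,\mathrm{poly}(m)\le n^s\,\mathrm{poly}(m),$$
because $(h_1-1)(1+\delta)<s$.

*Error.* By Theorem 3.4 and induction, $\mathcal F$ always contains a superset of $B$. By (2) and Lemma 3.5, with probability at least $0.99$, Step 3 produces a candidate within $(1-\delta)\rho$ of $\mu$.

In each phase of Step 4, consider the group that contains the candidate closest to $\mu$. With probability at least $1-1/(100P)$, one of the runs on that group succeeds. The distance from $\mu$ to $U$ then grows by only $O(\sqrt\lambda)$. The total loss is $O(P\sqrt\lambda)=O(P\rho/\sqrt R)\le\delta\rho$.

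The final error is at most $\rho$, and the total failure probability is at most $0.12+3\cdot0.01<1/3$. ∎

## 4 Information-Computation Tradeoffs

We now show that the tradeoff of Theorem 1.2 cannot be improved by SQ algorithms [Kea98]. The hard instances use only i.i.d. outliers.

**Definition 4.1** (SQ Algorithm). An SQ algorithm with tolerance $\tau$ accesses a distribution $D$ through adaptive queries $f:\mathbb R^n\to[-1,1]$. Each answer is a number within $\tau$ of $\mathbf E_D[f]$. The algorithm achieves error $\rho$ if it meets the requirement of Definition 1.1 for every $D=\alpha\mathcal N(\mu,I)+(1-\alpha)Q$, with $\mu$ being $k$-sparse and $Q$ arbitrary, and for every valid way of answering the queries.

In this section, $\delta$ and $\epsilon$ are chosen anew. Expectations without a subscript, and all densities, are relative to the standard Gaussian measure. For $\epsilon>0$, define
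$$u(y):=e^{\epsilon y-\epsilon^2/2}-1,\qquad u_I(x):=\prod_{i\in I}u(x_i),\qquad\sigma^2:=\mathbf E[u^2]=e^{\epsilon^2}-1.$$
Since $\mathbf E[u]=0$, the functions $u_I$ are orthogonal, and $\mathbf E[u_I^2]=\sigma^{2|I|}$.

### 4.1 A Contaminated Gaussian with Almost Gaussian Marginals

The function $g$ in the next lemma defines a signed measure whose marginal on every $s$ coordinates is exactly standard Gaussian.

**Lemma 4.2** (Hard Distribution). *For every $\zeta'\in(0,1/2)$ there is $c\in(0,1/3]$ such that the following holds. Suppose that $R_0:=k\epsilon^2/\lambda\ge e$ and that the integer $s$ satisfies*
$$1\le s\le c\min\{\lambda/\log R_0,\ \lambda/\epsilon^2\}.$$
*Then there are a mixture $\alpha\mathcal N(\epsilon\mathbf 1,I_k)+(1-\alpha)Q$ with density $A$, and a function*
$$g=1+\sum_{I\subseteq[k],\ |I|>s}a_{|I|}u_I\qquad\text{with real coefficients satisfying } a_l^2\le4\alpha,$$
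*such that*
$$\mathbf E|A-g|\le\frac12\exp\left(-(1-\zeta')\frac{\lambda^2}{2s\epsilon^2}\right).$$

*Proof.* Put $\delta:=\zeta'/4$, $b:=\lambda/s$ and $\theta:=4e^{-b/2}$. The hypotheses give
$$b\ge1/c,\qquad R_0\le e^{cb},\qquad b/\epsilon^2\ge1/c.\tag{6}$$
We take $c$ sufficiently small in terms of $\delta$. In particular, $\theta\le1$.

*Interpolation.* For $0\le j\le s$, define the imaginary nodes $z_j:=\mathrm i\,\theta(2j/s-1)$ and the weights
$$w_j:=\prod_{l\ne j}\frac{1-z_l}{z_j-z_l}.$$
By Lagrange interpolation, $\sum_jw_jz_j^l=1$ for $0\le l\le s$. Since $|1-z_l|\le\sqrt2$,
$$\sum_j|w_j|\le2^{s/2}\Big(\frac s{2\theta}\Big)^s\sum_j\frac1{j!\,(s-j)!}\le\Big(\frac{\sqrt2\,e}\theta\Big)^s\le\Big(\frac4\theta\Big)^s=\alpha^{-1/2}.$$
Now define
$$F_z(x):=\prod_{i=1}^k\big(1+zu(x_i)\big)=\sum_Iz^{|I|}u_I(x),\qquad \psi:=\mathrm{Re}\sum_jw_jF_{z_j},\qquad g:=1+\alpha(F_1-\psi).$$
For $|I|=l$, the coefficient of $u_I$ in $g-1$ is $a_l=\alpha(1-\mathrm{Re}\sum_jw_jz_j^l)$. It vanishes for $l\le s$, and $|a_l|\le\alpha+\sqrt\alpha\le2\sqrt\alpha$ for all $l$. We also have $\mathbf E[\psi]=1$.

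*The outlier distribution.* The function $F_1$ is the density of $\mathcal N(\epsilon\mathbf 1,I_k)$, and $g=\alpha F_1+(1-\alpha\psi)$. Let $\eta:=\mathbf E(\alpha\psi-1)_+$. Give $Q$ the density $(1-\alpha\psi)_+/(1-\alpha+\eta)$, which integrates to $1$. Then
$$A-g=(\alpha\psi-1)_+-\eta\,\frac{(1-\alpha\psi)_+}{1-\alpha+\eta},$$
so $\mathbf E|A-g|\le2\eta$.

*Bounding the negative mass.* Because the nodes are imaginary,
$$(\alpha\psi)^2\le\alpha\prod_{i=1}^k\big(1+\theta^2u(x_i)^2\big).\tag{7}$$
Let $r:=\lfloor(1-\delta)b/(2\epsilon^2)\rfloor$. By (6), we have $r\ge(1-2\delta)b/(2\epsilon^2)\ge1$. Since $(a-1)_+\le a^{2r}$ for all real $a$,
$$\eta\le\alpha^r\left(\mathbf E(1+\theta^2u^2)^r\right)^k.$$

For $1\le j\le r$, Fact A.3 gives $\mathbf E[u^{2j}]\le(2j\epsilon^2e^{2r\epsilon^2})^j$. Using $\binom rj\le(er/j)^j$, we obtain
$$\mathbf E(1+\theta^2u^2)^r\le\sum_{j=0}^ry^j,\qquad\text{where}\quad y:=2e\,r\epsilon^2\theta^2e^{2r\epsilon^2}\le32e\,r\epsilon^2e^{-\delta b}.$$
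By (6), and since $c$ is small,
$$y\le16e\,b\,e^{-\delta b}\le\tfrac12\qquad\text{and}\qquad 2ky\le64e\,r\lambda R_0e^{-\delta b}\le\delta r\lambda.$$
The first inequality shows that the geometric sum is at most $e^{2y}$. Consequently,
$$\eta\le e^{-r\lambda+2ky}\le e^{-(1-\delta)r\lambda}\le\exp\left(-(1-3\delta)\frac{\lambda^2}{2s\epsilon^2}\right).$$
Finally, $\lambda^2/(s\epsilon^2)\ge1/c^2$. Replacing $3\delta$ by $4\delta=\zeta'$ therefore absorbs a factor of $4$, which proves the lemma. ∎

### 4.2 Proof of Theorem 1.3

We place the hard distribution on a random set of $k$ coordinates. A single query detects few of the possible placements, and a single output vector is accurate for few of them.

*Proof.* Let $\delta:=\zeta/4$ and $\epsilon:=(1+\delta)\rho/\sqrt k$, so that $R\le R_0\le2R$ and $\lambda/\epsilon^2=k/R_0$. Since $1\le s\le t/C$, we have $s\le(2/C)\min\{\lambda/\log R,\,k/R\}$. Thus Lemma 4.2 applies with $\zeta'=\delta$. As $(1-\delta)/(1+\delta)^2\ge1-\zeta$, it gives
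$$\mathbf E|A-g|\le\frac1{2m}.\tag{8}$$
Its hypotheses also give $\sigma^2\le e^{\lambda/(3s)}$. Together with $\alpha\ge1/n$ and $k\le n^{1/3}$, this implies
$$k^2\sigma^2/n\le1\qquad\text{and}\qquad\alpha\,\sigma^{2(s+1)}\le1.\tag{9}$$

For a $k$-subset $S\subseteq[n]$, let $D_S$ be the distribution on $\mathbb R^n$ with density $A(x_S)$, and put $g_S(x):=g(x_S)$. Then $D_S$ is a valid instance with mean parameter $\mu_S=\epsilon\mathbf 1_S$. We choose $S$ uniformly at random.

*A single query.* Consider the Gram matrix
$$\Gamma_{S,S'}:=\mathbf E[(g_S-1)(g_{S'}-1)]=\sum_{I\subseteq S\cap S',\ |I|>s}a_{|I|}^2\sigma^{2|I|}.$$
Its entries are nonnegative. A fixed set of size $l$ lies in a random $S'$ with probability at most $(k/n)^l$. By (9), the average of each row is at most
$$4\alpha\sum_{l>s}\binom kl\Big(\frac{k\sigma^2}n\Big)^l\le4\alpha\Big(\frac{k^2\sigma^2}n\Big)^{s+1}\sum_{l\ge2}\frac1{l!}\le3\Big(\frac{k^2}n\Big)^{s+1}.$$
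The operator norm of $\Gamma$ is at most its largest row sum. For $|f|\le1$, we have $\sum_S(\mathbf E[f(g_S-1)])^2\le\|\Gamma\|_{\mathrm{op}}$. Markov's inequality and (8) now give
$$\Pr_S\left[\big|\mathbf E_{D_S}[f]-\mathbf E[f]\big|>\frac1m\right]\le\Pr_S\left[\big|\mathbf E[f(g_S-1)]\big|>\frac1{2m}\right]\le12m^2\Big(\frac{k^2}n\Big)^{s+1}.\tag{10}$$

*A single output vector.* Fix $w\in\mathbb R^n$, and suppose that $\|w-\mu_S\|_2\le\rho=\|\mu_S\|_2/(1+\delta)$. Then $w\ne0$, and the cosine of the angle between $w$ and $\mu_S$ is at least $\sqrt{1-(1+\delta)^{-2}}\ge\sqrt\delta$. In terms of $v:=w/\|w\|_2$, this says that $\sum_{i\in S}v_i\ge\sqrt{\delta k}$.

Let $H:=\{i:v_i^2\ge\delta/(4k)\}$, so that $|H|\le4k/\delta$. The coordinates of $S\setminus H$ contribute at most $\sqrt{\delta k}/2$ to the sum. By Cauchy–Schwarz, $|S\cap H|\ge j:=\lceil\delta k/4\rceil$. Therefore
$$\Pr_S\big[\|w-\mu_S\|_2\le\rho\big]\le\binom{|H|}j\Big(\frac kn\Big)^j\le\Big(\frac{16ek}{\delta^2n}\Big)^j\le n^{-\delta k/8},\tag{11}$$
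where the last step uses $k\le n^{1/3}$ and $n\ge C^3$.

*Conclusion.* Consider an algorithm that makes fewer than $(n/k^2)^{s+1}/(100m^2)$ queries. Let the oracle answer $\mathbf E[f]$ whenever this is valid for $D_S$, and answer $\mathbf E_{D_S}[f]$ otherwise.

Fix the coins of the algorithm, and consider the run in which every answer is $\mathbf E[f]$. Its queries and its output do not depend on $S$. By (10), the actual run differs from it with probability at most $0.12$. By (11), its list contains an accurate vector with probability at most $n^{k/C-\delta k/8}\le0.1$. Averaging over the coins, there is a set $S$ on which the algorithm succeeds with probability at most $0.22<2/3$. ∎

**Remark 4.3** (Gaussian Tails Are Needed). Replace the standard Gaussian by the product Laplace distribution, whose coordinates have Lebesgue density $e^{-|y|}/2$. This distribution satisfies a Poincaré inequality, so [DKK+22a] covers it. Suppose that $k\ge2\rho^2$, so that $\epsilon\le1$.

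Now $u(y)=e^{|y|-|y-\epsilon|}-1$ satisfies $|u|\le2\epsilon$. The right-hand side of (7) is at most $\alpha\exp(64R_0\lambda e^{-b})\le1$, and hence $\eta=0$. Since $\sigma^2\le4\le e^{\lambda/(3s)}$, the rest of the proof is unchanged. For Laplace inliers, the query bound of Theorem 1.3 therefore holds for *every* $m\ge1$.

### 4.3 Proof of Corollary 1.4

*Proof.* Note that $s_*=\min\{\lambda/\log R,\sqrt{W/\log n}\}$. Since $\lambda\le\log n$, we have $\sqrt{W/\log n}\le\sqrt{k/R}\le k/R$. Hence $\lceil s_*\rceil\le t$.

*Upper bound.* If $s_*=\lambda/\log R$, apply the algorithm of [DKK+22a] directly, as in the first case of Lemma 3.5 with $J=[n]$. It uses moments of order $O(1+s_*)$, returns $O(1/\alpha)$ vectors, and takes $n^{O(1+s_*)}$ samples and time.

Otherwise, $s_*\log n=\sqrt{W\log n}$. Apply Theorem 1.2 with $\zeta=1/4$ and $s=\lceil s_*\rceil$. Then $W/s\le s_*\log n$. To bound the other factor in the sample size, we use
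$$t\log k\le\log n+\lambda\Big(1+\log\frac kR\Big)\le\log n+2\sqrt{\lambda W}\le(1+2s_*)\log n.$$
Since $t\le1+\sqrt W$, we also have $t\log\log n\le(1+s_*)\log n$. The sample size and the running time are thus $n^{O(1+s_*)}$.

*Lower bound.* Let $C_1\ge100$ be the constant of Theorem 1.3 for $\zeta=1/4$, and take $C\ge2C_1$. Set $s:=\lfloor s_*/C_1\rfloor\geq1$ and $m:=n^{s/12}$. Since $W\ge s^2\log n$, we have $\log m\le3W/(8s)$. Also $n^2\le n^{k/C_1}$. By Theorem 1.3, an algorithm with tolerance $n^{-s/12}$ makes at least
$$\frac{n^{(s+1)/3}}{100\,n^{s/6}}\ge n^{s/6}$$
queries. Since $s=\Omega(s_*)$, the claim follows. ∎

## A Omitted Background

**Fact A.1** (Chernoff Bounds). *Let $X$ be binomial with mean $\nu$. Then $\Pr[X\le\nu/2]\le e^{-\nu/8}$, and $\Pr[X\ge x]\le2^{-x}$ for all $x\ge6\nu$. If $X$ has $r$ trials and success probability at most $\pi\le1/2$, then $\Pr[X\ge r/2]\le(4\pi(1-\pi))^{r/2}$.*

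**Fact A.2** (Gaussian Tails). *For $L,\epsilon\ge0$:*

(i) $\bar\Phi(L-\epsilon)\ge e^{\epsilon L-\epsilon^2/2}\,\bar\Phi(L)$;

(ii) $2\bar\Phi(L)\ge e^{-(L+2)^2/2}$;

(iii) $4\bar\Phi(L)(1-\bar\Phi(L))\le e^{-L^2/2}$.

*Proof.* Part (i) follows from $\bar\Phi(L-\epsilon)=\int_L^\infty e^{\epsilon y-\epsilon^2/2}\phi(y)\,dy$. Part (ii) follows from $\bar\Phi(L)\ge\phi(L+1)$. For part (iii), the square $[-L,L]^2$ contains the disk of radius $L$. Comparing their Gaussian measures gives $(1-2\bar\Phi(L))^2\ge1-e^{-L^2/2}$. ∎

**Fact A.3** (Hypercontractivity). *Let $u_\epsilon(y)=e^{\epsilon y-\epsilon^2/2}-1$. For every integer $j\ge1$,*
$$\mathbf E[u_\epsilon^{2j}]\le\big(e^{(2j-1)\epsilon^2}-1\big)^j\le\big(2j\epsilon^2e^{2j\epsilon^2}\big)^j.$$

*Proof.* The Ornstein–Uhlenbeck operator with correlation $(2j-1)^{-1/2}$ maps $u_{\epsilon\sqrt{2j-1}}$ to $u_\epsilon$. By Nelson's theorem [Nel73], it is a contraction from $L_2$ to $L_{2j}$, which gives the first inequality. The second follows from $e^x-1\le xe^x$. ∎

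**Fact A.4** (Uniform Convergence). *Let $\kappa\in(0,1)$. With probability at least $0.99$, a sample of $O(k\log n/\kappa^2)$ i.i.d. points from any distribution on $\mathbb R^n$ estimates the measures of all halfspaces with $2k$-sparse normals to within $\kappa$.*

*Proof.* This class is a union of at most $n^{2k}$ classes of VC dimension at most $2k+1$. By Sauer's lemma, its VC dimension is $O(k\log n)$. The claim is then the VC inequality; see [DL01]. ∎
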